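# Online low-rank approximation in every unitarily invariant norm

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the low-rank approximation of a matrix whose rows arrive one at a time, when each row must be approximated before the next one is seen. Offline, the truncated SVD is optimal in all unitarily invariant norms at once. We prove an online counterpart. A deterministic algorithm stays within a factor $1+\varepsilon$ of the best rank-$k$ approximation, at all times and in all these norms simultaneously. Its output has rank at most $k+k\log\kappa/\log(1+\varepsilon)$, where $\kappa$ measures the growth of the $k$ leading singular values along the stream. For the spectral norm this rank is optimal, constant included, even among randomized algorithms. For every other unitarily invariant norm, it is optimal to leading order among deterministic algorithms.

## 1 Introduction

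Principal component analysis (PCA) is a standard way to compress and denoise data before learning. When the learner works online, each data point has to be processed on arrival. Formally, vectors $x_1,x_2,\dots\in\mathbb R^d$ are revealed in turn, and an *online algorithm* commits to $\hat x_t\in\mathbb R^d$ after seeing $x_1,\dots,x_t$. Let $X_n$ and $\hat X_n$ have the first $n$ inputs and outputs as rows, and let $[X_n]_k$ be the SVD of $X_n$ truncated to rank $k$. The goal is to guarantee

$$
\|X_n-\hat X_n\|\le(1+\varepsilon)\,\|X_n-[X_n]_k\| \tag{1}
$$

while keeping the rank of $\hat X_n$ small. Orthonormalizing the outputs as they come yields an online embedding whose dimension is this rank and whose decoder is an isometry. This is the online PCA problem of [5].

The norm in (1) matters. The Frobenius norm measures the total squared error, the spectral norm measures the error of the worst linear functional, and the nuclear norm is sensitive to many small directions. Offline there is no need to choose, since $[X_n]_k$ is optimal in every unitarily invariant norm [11]. Online, additive errors have been obtained for the Frobenius norm [5] and the spectral norm [10]. To our knowledge, published relative errors cover only the Frobenius norm, using randomization and dimension $k/\varepsilon^2$ times four logarithmic factors [3, 6]. These results leave two questions open. Is there an online version of the Eckart–Young–Mirsky theorem? If so, what rank does it require?

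We answer both questions. Like [10], we grow a subspace by adding leading eigenvectors of the part of the covariance that it does not yet capture. The difference lies in when we add them. We put no threshold on their eigenvalues. We add a block of $j$ eigenvectors exactly when doing so multiplies a certain $k$-dimensional volume by $(1+\varepsilon)^j$. This one test bounds the rank, and it also bounds every product of leading singular values of the error.

Section 2 reviews earlier work, and Section 3 collects facts on shorted matrices. Section 4 presents the algorithm, the main result and the outline of its proof. Section 5 gives matching lower bounds. Complete proofs are in Appendix A.

**Notation.** We fix $1\le k<d$ and $\varepsilon>0$. Singular values $\sigma_i$ and eigenvalues $\lambda_i$ are sorted in nonincreasing order and padded with zeros. We write $P_V$ for the orthogonal projection onto $V$, $\preceq$ for the Loewner order, $|\cdot|$ for the Euclidean norm, and $\log_+x=\log\max(x,1)$. A unitarily invariant norm $\|\cdot\|$ is a symmetric norm of the sequence of singular values, so it applies to matrices of any size. We normalize it so that $\sigma_1(A)\le\|A\|\le\sum_i\sigma_i(A)$. The spectral norm is $\|\cdot\|_2$.

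If $\operatorname{rank}X_n>k$, let $t_0$ be the last time at which $\operatorname{rank}X_{t_0}=k$, and define the *growth* of the stream by

$$
\kappa=\Big(\prod_{i=1}^k\frac{\sigma_i(X_n)}{\sigma_i(X_{t_0})}\Big)^{1/k}. \tag{2}
$$

If $\operatorname{rank}X_n\le k$, set $\kappa=1$. The algorithm knows neither $n$ nor $\kappa$.

## 2 Related work on online PCA

### 2.1 Eigenvector rules and additive errors

Boutsidis, Garber, Karnin and Liberty [5] introduced the problem. They obtained a squared Frobenius error of at most $\|X_n-[X_n]_k\|_F^2+\varepsilon\|X_n\|_F^2$ in dimension $k\cdot\mathrm{poly}(1/\varepsilon)$. Karnin and Liberty [10] obtained a squared spectral error of at most $\sigma_{k+1}^2+\varepsilon\sigma_1^2$. Their dimension is $O(k\log n/\varepsilon^2)$, or $O(k/\varepsilon)$ when the target error is given in advance.

Both papers add the leading eigenvector of a residual covariance when its eigenvalue crosses a threshold. We borrow the idea of adding such eigenvectors, and the observation of [10] that it keeps the coordinates of the residual nearly orthogonal. The additive terms in these bounds dominate when the data are close to low rank, which is the regime where PCA is most useful.

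### 2.2 Row sampling and relative errors

Bhaskara, Lattanzi, Vassilvitskii and Zadimoghaddam [3] obtained a relative error by sampling rows according to their residuals. We quote the guarantee in the form given by Braverman et al.

**Proposition 1** (Theorem 1.5 in [6]). *Consider a stream with condition number $\kappa'$, and let $m=O\big(k\varepsilon^{-2}(\log n+\log\kappa')^4\big)$. There is a randomized algorithm that outputs the rows of $Y\in\mathbb R^{n\times m}$ online, and a matrix $B$ at the end, such that with high probability*
$$\|X_n-YB\|_F^2\le(1+\varepsilon)\|X_n-[X_n]_k\|_F^2.$$

For the related task of online row subset selection, [6] uses $O(k\varepsilon^{-1}\log n\log^2\kappa')$ rows. These analyses rely on the squared Frobenius norm being a sum over rows, a property that the spectral and nuclear norms lack. As in [7], they count sampled rows through the growth of a determinant. Counting steps by a determinant is also classical in rank-revealing factorizations [9]. We use the same device for the rank, and our contribution is to make it control the error too.

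Other sequential models ask different questions. Sketching algorithms [8] may revise the approximation of old rows. So may the consistent algorithms of [13], which limit the movement of a rank-$k$ subspace under a Frobenius guarantee. In regret minimization [12], the subspace is chosen before the row is seen.

## 3 Shorted matrices

Let $C\succeq0$ be a $d\times d$ matrix and $V$ a subspace of $\mathbb R^d$. The *shorted matrix* $S(C,V)$ [1, 2] is defined by its quadratic form

$$
z^\top S(C,V)\,z=\min_{w\in V^\perp}(z+w)^\top C(z+w). \tag{3}
$$

It is a Schur complement. If $C$ is a covariance, then $S(C,V)$ is the covariance that remains after regressing on the coordinates in $V^\perp$.

A *sorted basis* of $(C,V)$ is an orthonormal basis $u_1,\dots,u_m$ of $V^\perp$ made of eigenvectors of $P_{V^\perp}CP_{V^\perp}$, with eigenvalues $\mu_1\ge\dots\ge\mu_m\ge0$. For such a basis and $0\le j\le m$, set

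$$
V_j=V+\operatorname{Span}(u_1,\dots,u_j),\qquad S_j=S(C,V_j).
$$

Also set $v_i=Cu_i/\sqrt{\mu_i}$ if $\mu_i>0$, and $v_i=0$ otherwise. The following facts are standard.

**Lemma 1.**

1. *$S_j=C-\sum_{i>j}v_iv_i^\top$. In particular, $S_j=S_{j-1}+v_jv_j^\top$ and $S_m=C$.*
2. *$0\preceq S(C,V)\preceq C$, and $S(C,V)$ vanishes on $V^\perp$. It is nondecreasing in $C$ and in $V$, and it equals $C$ if the range of $C$ lies in $V$.*
3. *For every $x$, the map $s\mapsto S(C+sxx^\top,V)$ is continuous on $[0,\infty)$.*

Passing from $S_{j-1}$ to $S_j$ thus adds a vector of height $\sqrt{\mu_j}$ in the new direction $u_j$. To record the effect on the spectrum at every scale, define for $\tau>0$

$$
F_\tau(S)=\sum_{i\ge1}\log_+\frac{\lambda_i(S)}{\tau}.
$$

**Lemma 2.** *Let $S\succeq0$, and let $u$ be a unit vector with $Su=0$. If $\langle u,v\rangle^2=\mu>0$, then*
$$F_\tau(S+vv^\top)\ge F_\tau(S)+\log(\mu/\tau).$$

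## 4 Online approximation with a volume test

Let $\eta=2\log(1+\varepsilon)$. For $S\succeq0$ of rank at least $k$, let

$$
\Psi(S)=\sum_{i=1}^k\log\lambda_i(S).
$$

Suppose that $S(C,V)$ has rank at least $k$. The *gains* of a sorted basis of $(C,V)$ are

$$
g_j=\Psi(S_j)-\Psi(S_0),\qquad 0\le j\le m. \tag{4}
$$

The basis is *admissible* if $g_j\le j\eta$ for all $j$. It is *critical* if it is admissible and $g_j=j\eta$ for some $j\ge1$. When $V=\mathbb R^d$, the empty basis is admissible.

The algorithm feeds each row into $C$ gradually, and it enlarges $V$ at critical bases.

> **Algorithm 1.** As long as $\operatorname{rank}X_t\le k$, output $\hat x_t=x_t$. Then set $C=X_{t_0}^\top X_{t_0}$, let $V$ be the range of $C$, and treat each row $x=x_t$ with $t>t_0$ as follows.
>
> 1. Set $a\leftarrow1$ and $\hat x\leftarrow0$.
> 2. Compute a sorted basis of $(C+axx^\top,V)$. If it is admissible, set $C\leftarrow C+axx^\top$, output $\hat x_t=\hat x+aP_Vx$, and wait for the next row.
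> 3. Otherwise, find $s\in[0,a]$ and a critical basis of $(C+sxx^\top,V)$. Set $C\leftarrow C+sxx^\top$, $\hat x\leftarrow\hat x+sP_Vx$ and $a\leftarrow a-s$.
> 4. Pick $j\ge1$ with $g_j=j\eta$, set $V\leftarrow V_j$, and return to Step 2.

In Step 4, we say that $u_1,\dots,u_j$ are *added*, with *values* $\mu_1,\dots,\mu_j$. Once row $t$ has been treated, $C=X_t^\top X_t$.

### 4.1 Main result

The first thing to check is that Step 3 can be carried out. This needs some care, because the gains can jump when two eigenvalues cross.

**Proposition 2.** *Let $S(C,V)$ have rank at least $k$, and let $a\ge0$. Assume that $(C,V)$ has an admissible basis and that $(C+axx^\top,V)$ has a sorted basis that is not admissible. Then $(C+sxx^\top,V)$ has a critical basis for some $s\in[0,a]$.*

The proof is in Appendix A.3. Our main result bounds both the rank and the singular values of the error.

**Theorem 1.** *Algorithm 1 is well defined. For every stream and every $n$,*

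$$
\operatorname{rank}\hat X_n\le k+\frac{k\log\kappa}{\log(1+\varepsilon)}, \tag{5}
$$

*and for every $j\ge1$,*

$$
\prod_{i=1}^j\sigma_i(X_n-\hat X_n)\le(1+\varepsilon)^j\prod_{i=1}^j\sigma_{k+i}(X_n). \tag{6}
$$

The inequalities (6) form a weak log-majorization. They imply the same inequalities for partial sums of $p$-th powers, for every $p>0$ [4, Section II.3]. The case $p=1$ and Fan's dominance theorem [4, Theorem IV.2.2] give the announced guarantee.

**Corollary 1.** *The output of Algorithm 1 satisfies (1) for all $n$ and all unitarily invariant norms simultaneously. It also satisfies (1) for the Schatten quasi-norms with $0<p<1$.*

For example, suppose that the entries are integers bounded by $M$ in absolute value. Then $\prod_{i\le k}\sigma_i(X_{t_0})^2$ is a nonzero sum of squared minors, so it is at least $1$. Hence $\kappa\le M\sqrt{nd}$, and for $\varepsilon\le1$ the rank is

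$$O\big(k\varepsilon^{-1}\log(ndM)\big),$$

with no assumption on conditioning. Compared with Proposition 1, this saves a factor $1/\varepsilon$ and three logarithms, and it needs no randomness.

### 4.2 Bounding the rank and the error

The rank bound is direct. The potential $\Psi(S(C,V))$ never decreases, and it rises by $\eta$ per added vector. It starts at $\Psi(X_{t_0}^\top X_{t_0})$ and ends at or below $\Psi(X_n^\top X_n)$.

The error bound has two steps. We first show that the error is governed by the values of the added vectors. We then charge these values to the trailing eigenvalues of the shorted matrix.

#### 4.2.1 The spectrum of the residual

Fix $n>t_0$. Form a list $\rho_1\ge\rho_2\ge\cdots$, padded with zeros, from

- the values of all vectors added so far, and
- the eigenvalues $\mu_1,\dots,\mu_m$ of the admissible basis found in the last execution of Step 2.

**Lemma 3.** *For all $i$, $\sigma_i(X_n-\hat X_n)^2\le\rho_i$.*

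Splitting rows into pieces makes the orthogonality used in [10] exact. Averaging the pieces back into one output can only reduce the error.

#### 4.2.2 Charging the residual to the trailing eigenvalues

For $\tau>0$, let

$$
T_\tau(S)=\sum_{i>k}\log_+\frac{\lambda_i(S)}{\tau}.
$$

By Lemma 2, adding a vector of value $\mu$ raises $F_\tau$ by at least $\log(\mu/\tau)$. Admissibility says that the $k$ leading eigenvalues take at most $\eta$ of this increase, on average over any prefix of the basis. The rest goes to $T_\tau$.

**Proposition 3.** *For an admissible basis, every $0\le j\le m$ and every $\tau>0$,*

$$
T_\tau(S_j)-T_\tau(S_0)\ge\sum_{i=1}^j\log_+\frac{\mu_i}{e^\eta\tau}. \tag{7}
$$

The test (4) does not involve $\tau$, so (7) holds at all scales at once. Summing it along the run gives

$$
\sum_{i\ge1}\log_+\frac{\rho_i}{e^\eta\tau}\le\sum_{i>k}\log_+\frac{\sigma_i(X_n)^2}{\tau}\qquad\text{for all }\tau>0. \tag{8}
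$$

Together with Lemma 3, this yields (6); see Appendix A.6.

### 4.3 Discussion

The growth $\kappa$ can be large merely because the first rows are small. If an additive error is acceptable, one can run the algorithm after $k$ artificial rows $\xi e_1,\dots,\xi e_k$, where $\xi>0$ and $(e_i)$ is the canonical basis. Then $\kappa^2\le1+\sigma_1(X_n)^2/\xi^2$, and the error in every norm is at most $(1+\varepsilon)(\|X_n-[X_n]_k\|+k\xi)$.

Neither (5) nor (6) involves $d$. Every added vector has a positive value, so it lies in the span of the data. The algorithm can therefore be run from inner products alone, which gives an online kernel PCA with the same guarantees.

Theorem 1 concerns rank and error in exact arithmetic, and we make no claim about running time. The algorithm stores $C$, and each execution of Step 3 is a root-finding problem. The number of such executions over the whole stream is bounded by (5).

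## 5 Lower bounds

### 5.1 The spectral norm

The first construction uses geometrically growing phases, as does the recourse lower bound of [13]. The stream is drawn without reference to the algorithm.

**Theorem 2.** *Let $T\ge1$ be an integer, $b>1+\varepsilon$ and $\delta>0$. There are a dimension $d$, times $n_0<\dots<n_T$, and a random stream of length $n_T$ with $\kappa=b^T$, with the following property. For every online algorithm, deterministic or randomized, with probability at least $1-\delta$,*

$$
\operatorname{rank}\hat X_{n_T}\ge k\cdot\#\big\{0\le j\le T:\ \|X_{n_j}-\hat X_{n_j}\|_2\le(1+\varepsilon)\,\sigma_{k+1}(X_{n_j})\big\}.
$$

Meeting (1) at all times in the spectral norm thus requires rank $k(T+1)$. When $b$ is close enough to $1+\varepsilon$, the integer part of the bound (5) is also $k(T+1)$, so (5) cannot be lowered even by one. An algorithm that succeeds at each fixed time only with probability $q$ still needs expected rank at least $(q-\delta)k(T+1)$.

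### 5.2 An arbitrary norm

One might hope to use a smaller rank by targeting a single norm. For deterministic algorithms this gains nothing to leading order.

**Theorem 3.** *Fix a unitarily invariant norm, an integer $T\ge1$ and $d\ge2k(T+1)$. Consider a deterministic online algorithm that satisfies (1) in this norm, at all times and on all streams in $\mathbb R^d$. There is a stream with*

$$\kappa\le k(1+2/\varepsilon)(1+\varepsilon)^T$$

*on which its output has rank $k(T+1)$.*

Hence, for each unitarily invariant norm, the optimal deterministic rank over streams of arbitrary dimension with $\kappa\le K$ is

$$
(1+o(1))\,\frac{k\log K}{\log(1+\varepsilon)}\qquad\text{as }K\to\infty .
$$

## 6 Conclusion

We gave a deterministic online algorithm that is $(1+\varepsilon)$-optimal in all unitarily invariant norms at once, and we determined the rank that this requires. The price of committing to each row on arrival is the factor $1+\log\kappa/\log(1+\varepsilon)$ in the rank. To leading order, a deterministic algorithm pays the same price for one norm as for all of them.

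Our lower bounds have two limits. They concern outputs committed in $\mathbb R^d$. When the decoder may be chosen after the stream, as in [5, 6, 10], Theorem 1 still applies, but we do not claim that it is optimal. Also, Theorem 3 leaves room for randomized algorithms tuned to one norm other than the spectral norm.

## A Proofs

Sections A.1 and A.2 prove the lemmas of Section 3, and Section A.3 proves that critical bases exist. Sections A.4 to A.6 prove Theorem 1. Sections A.7 and A.8 prove the lower bounds.

We use throughout that eigenvalues are monotone in the Loewner order. Consequently, so are $\Psi$, $F_\tau$ and $T_\tau$.

### A.1 Proof of Lemma 1

Write $w\in V_j^\perp$ as $w=\sum_{i>j}w_iu_i$. Since $u_i^\top Cu_l=\mu_i\delta_{il}$,

$$
(z+w)^\top C(z+w)=z^\top Cz+\sum_{i>j}\big(2w_i\,u_i^\top Cz+\mu_iw_i^2\big).
$$

If $\mu_i=0$, then $Cu_i=0$ because $C\succeq0$, and the $i$-th term vanishes. Otherwise its minimum over $w_i$ is $-\langle v_i,z\rangle^2$. This proves item 1, and it shows that (3) defines a quadratic form.

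Item 2 is read off (3). The minimum is nonnegative. Taking $w=0$ gives $S(C,V)\preceq C$, and taking $w=-z$ for $z\in V^\perp$ gives the value zero. The minimum does not decrease when $C$ increases or when $V^\perp$ shrinks. If the range of $C$ lies in $V$, the objective does not depend on $w$.

For item 3, fix $z$. The function $s\mapsto z^\top S(C+sxx^\top,V)z$ is an infimum of nondecreasing affine functions. It is therefore concave, nondecreasing and upper semicontinuous. Concavity gives continuity on $(0,\infty)$, and the other two properties give continuity at $0$. ∎

### A.2 Proof of Lemma 2

Let $q_1,\dots,q_r$ be orthonormal eigenvectors of $S$ for its eigenvalues larger than $\tau$, where possibly $r=0$. They are orthogonal to $u$. In the basis $(q_1,\dots,q_r,u)$, the compression of $S+vv^\top$ is

$$
\operatorname{diag}\big(\lambda_1(S),\dots,\lambda_r(S),0\big)+cc^\top,\qquad\text{with } c_{r+1}^2=\mu .
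$$

Its last diagonal entry is $\mu$, and the Schur complement of that entry is $\operatorname{diag}(\lambda_1(S),\dots,\lambda_r(S))$. Its determinant is thus $\mu\prod_{i\le r}\lambda_i(S)$.

By Cauchy interlacing, the product of the $r+1$ largest eigenvalues of $S+vv^\top$ is at least this determinant. Hence

$$
F_\tau(S+vv^\top)\ge\sum_{i=1}^{r+1}\log\frac{\lambda_i(S+vv^\top)}{\tau}\ge\sum_{i=1}^r\log\frac{\lambda_i(S)}{\tau}+\log\frac\mu\tau=F_\tau(S)+\log\frac\mu\tau .\qquad∎
$$

### A.3 Proof of Proposition 2

Write $C_s=C+sxx^\top$. Let $\Omega$ be the set of pairs $(s,u)$ such that $s\in[0,a]$ and $u=(u_1,\dots,u_m)$ is a sorted basis of $(C_s,V)$. This set is closed and bounded, hence compact. Since some basis is not admissible, $m\ge1$. Define on $\Omega$

$$
\phi(s,u)=\max_{1\le j\le m}\,(g_j-j\eta).
$$

A basis is admissible if and only if $\phi\le0$, and critical if and only if $\phi=0$.

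**The function $\phi$ is continuous.** Consider a sequence in $\Omega$ converging to $(s,u)$. Each $\mu_i=u_i^\top C_su_i$ converges. Therefore $v_i$ converges to its value at $(s,u)$ whenever the limit of $\mu_i$ is positive.

For the remaining indices, item 1 of Lemma 1 gives

$$
\sum_{i=1}^m|v_i|^2=\operatorname{Tr}C_s-\operatorname{Tr}S(C_s,V),
$$

and the right-hand side is continuous in $s$ by item 3. The remaining $v_i$ must then tend to $0$, which is their value at $(s,u)$.

It follows that each $S_j$ is continuous on $\Omega$. All these matrices dominate $S(C,V)$, which has rank at least $k$. So each $\Psi(S_j)$ is continuous, and so is $\phi$.

**The function $\phi$ vanishes somewhere.** Let $A$ and $B$ be the projections onto $[0,a]$ of $\{\phi\le0\}$ and $\{\phi\ge0\}$. These two sets are compact and cover $[0,a]$. By assumption, $0\in A$ and $a\in B$. Since $[0,a]$ is connected, there is $s\in A\cap B$.

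For this $s$, there are sorted bases $u$ and $u'$ with $\phi(s,u)\le0\le\phi(s,u')$. They differ by a block-diagonal orthogonal matrix, with one block per eigenspace. Changing the sign of a basis vector does not change $\phi$, so we may assume that every block has determinant $1$.

Special orthogonal groups are path-connected, so $u$ and $u'$ are joined by a path of sorted bases of $(C_s,V)$. By the intermediate value theorem, $\phi$ vanishes on this path. ∎

### A.4 Proof of Lemma 3

Call a *piece* any update $C\leftarrow C+sxx^\top$ made in Step 2 or Step 3, where $s=a$ in Step 2. Attach to it the vector $r=P_{V^\perp}x$, with $V$ the subspace at that moment. Let $E$ be the sum of $s\,rr^\top$ over all pieces so far.

The weights $s$ of the pieces of a row $x_t$ sum to $1$, and $x_t-\hat x_t=\sum s\,r$ over these pieces. By Jensen's inequality, for every $z$,

$$
\langle z,x_t-\hat x_t\rangle^2\le\sum s\,\langle z,r\rangle^2 .
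$$

The first $t_0$ rows have no error. Summing over rows gives

$$
(X_n-\hat X_n)^\top(X_n-\hat X_n)\preceq E. \tag{9}
$$

We claim that, throughout the run,

$$
E=\sum_{\text{added }u}\mu\,uu^\top+P_{V^\perp}CP_{V^\perp}, \tag{10}
$$

where $\mu$ denotes the value of $u$. Both sides vanish at time $t_0$. A piece adds $s\,rr^\top$ to both sides. Step 4 changes neither side, because

$$
P_{V^\perp}CP_{V^\perp}=\sum_{i\le j}\mu_iu_iu_i^\top+P_{V_j^\perp}CP_{V_j^\perp}.
$$

The added vectors are orthonormal and lie in $V$. By (10), the sorted eigenvalues of $E$ are therefore the $\rho_i$, and (9) gives the lemma. ∎

### A.5 Proof of Proposition 3

Let $l$ be the number of indices $i\le j$ with $\mu_i>e^\eta\tau$. Since the basis is sorted, these indices are $1,\dots,l$.

For $i\le l$, Lemma 1 gives $S_i=S_{i-1}+v_iv_i^\top$ and $S_{i-1}u_i=0$. Moreover, $\langle u_i,v_i\rangle^2=\mu_i$. Applying Lemma 2 for $i=1,\dots,l$ yields

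$$
F_\tau(S_l)-F_\tau(S_0)\ge\sum_{i\le l}\log\frac{\mu_i}{\tau}. \tag{11}
$$

For $0<\lambda\le\lambda'$, we have $\log_+(\lambda'/\tau)-\log_+(\lambda/\tau)\le\log(\lambda'/\lambda)$. Apply this to the $k$ largest eigenvalues of $S_0\preceq S_l$. By admissibility,

$$
(F_\tau-T_\tau)(S_l)-(F_\tau-T_\tau)(S_0)\le g_l\le l\eta. \tag{12}
$$

Subtract (12) from (11) and use $S_l\preceq S_j$:

$$
T_\tau(S_j)-T_\tau(S_0)\ge T_\tau(S_l)-T_\tau(S_0)\ge\sum_{i\le l}\log\frac{\mu_i}{e^\eta\tau}=\sum_{i\le j}\log_+\frac{\mu_i}{e^\eta\tau}.\qquad∎
$$

### A.6 Proof of Theorem 1

If $\operatorname{rank}X_n\le k$, then $\hat X_n=X_n$ and there is nothing to prove. Assume that $n>t_0$.

**The algorithm is well defined.** Both $C$ and $V$ only grow. By Lemma 1, $S(C,V)$ is nondecreasing along the run. It starts at $X_{t_0}^\top X_{t_0}$, so it always has rank at least $k$.

We show that $(C,V)$ has an admissible basis whenever Step 2 is entered.

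- At time $t_0$, all $\mu_i$ vanish, so all gains are zero.
- When a row is completed, an admissible basis has just been found.
- After Step 4, the vectors $u_{j+1},\dots,u_m$ form a sorted basis of $(C,V_j)$. Its gains are $g_{j+i}-g_j\le(j+i)\eta-j\eta=i\eta$, so it is admissible.

Proposition 2 therefore applies each time Step 3 is reached. Step 4 increases $\dim V$, so each row is completed after finitely many steps.

**The rank.** All outputs lie in the final subspace $V$. The potential $\Psi(S(C,V))$ never decreases, and it rises by exactly $j\eta$ when $j$ vectors are added. Since $S(C,V)\preceq C$,

$$
(\dim V-k)\,\eta\le\Psi(X_n^\top X_n)-\Psi(X_{t_0}^\top X_{t_0})=2k\log\kappa .
$$

This is (5).

**The error.** Fix $\tau>0$ and follow $T_\tau(S(C,V))$ along the run. It starts at $0$, and it does not decrease when $C$ grows. A critical basis is admissible, so by Proposition 3 each execution of Step 4 raises it by at least $\sum_{i\le j}\log_+(\mu_i/(e^\eta\tau))$.

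At time $n$, apply Proposition 3 once more, to the last admissible basis with $j=m$. There $S_m=X_n^\top X_n$. Adding all these inequalities gives (8).

Now fix $j\ge1$ and take any $\tau>\sigma_{k+j}(X_n)^2$. On the right-hand side of (8), only the indices $k+1,\dots,k+j$ can contribute. On the left-hand side, keep the first $j$ terms. Exponentiating and multiplying by $(e^\eta\tau)^j$ gives

$$
\prod_{i=1}^j\rho_i\le e^{j\eta}\prod_{i=1}^j\max\big(\sigma_{k+i}(X_n)^2,\tau\big).
$$

Let $\tau$ decrease to $\sigma_{k+j}(X_n)^2$. Since $e^\eta=(1+\varepsilon)^2$, Lemma 3 gives (6). ∎

### A.7 Proof of Theorem 2

Let $L=k(T+1)$ and $\theta=1-(1+\varepsilon)/b>0$. Choose $d>k$ such that $TkL/(d\theta^2)\le\delta$.

**The stream.** Let $I_0=\{1,\dots,k\}$, and let $I_1,\dots,I_T$ be independent uniform $k$-subsets of $\{1,\dots,d\}$. Every row is a multiple of a coordinate vector, so $X_t^\top X_t$ is always diagonal.

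Phase $0$ consists of $e_1,\dots,e_k$. Phase $j\ge1$ has two parts.

1. For each $i\notin I_{j-1}$, one row raises the $i$-th diagonal entry to $b^{2(j-1)}$. At this point $X_t^\top X_t=b^{2(j-1)}\,\mathrm{Id}$.
2. For each $i\in I_j$, one row raises the $i$-th diagonal entry to $b^{2j}$.

Phase $j$ ends at time $n_j=k+jd$. For $j\ge1$, the $k$ largest singular values of $X_{n_j}$ equal $b^j$, and the others equal $b^{j-1}$. Also $t_0=k$, so $\kappa=b^T$.

**A likely event.** Let $H_j$ be the span of the outputs up to time $n_j$, and let $U_j=\operatorname{Span}(e_i)_{i\in I_j}$. For $j\ge1$, the set $I_j$ is independent of $H_{j-1}$, so

$$
\mathbb E\big[\|P_{H_{j-1}}P_{U_j}\|_F^2\ \big|\ H_{j-1}\big]=\frac{k\dim H_{j-1}}{d}.
$$

By Markov's inequality and a union bound, with probability at least $1-\delta$,

$$
\|P_{H_{j-1}}P_{U_j}\|_2<\theta\qquad\text{for every }j\ge1\text{ such that }\dim H_{j-1}\le L .
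$$

We work on this event. If $\dim H_T>L$, the claim is trivial, so assume that $\dim H_T\le L$.

**Each success costs $k$ dimensions.** Success at time $n_0$ means $\hat X_k=X_k$, and then $\dim H_0=k$.

Let $j\ge1$ and suppose that $\dim H_j<\dim H_{j-1}+k$. Then some unit vector $z\in U_j$ is orthogonal to $H_j\cap H_{j-1}^\perp$. Set

$$w=P_{H_j^\perp}z=z-P_{H_{j-1}}z.$$

We have $|w|\le1$, $|z-w|<\theta$ and $\hat X_{n_j}w=0$. Therefore

$$
\|X_{n_j}-\hat X_{n_j}\|_2\ge|X_{n_j}w|\ge|X_{n_j}z|-b^j|z-w|>b^j(1-\theta)=(1+\varepsilon)\,\sigma_{k+1}(X_{n_j}).
$$

So success at time $n_j$ forces $\dim H_j\ge\dim H_{j-1}+k$. Summing over $j$ proves the theorem. ∎

### A.8 Proof of Theorem 3

**The stream.** Let $h=1/T$. Start with $e_1,\dots,e_k$. By (1), these rows are reproduced exactly, so the output has rank $k$.

Then run phases $j=1,\dots,kT$. In phase $j$, choose a unit vector $z_j$ orthogonal to all earlier inputs and outputs. Present the row $hz_j$ repeatedly, until the rank of the output increases. Such a vector exists, because earlier inputs and earlier outputs each span $k+j-1<d/2$ dimensions.

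Each phase is finite. As long as the rank has not increased, the outputs are orthogonal to $z_j$, so the error after $N$ rows of the phase is at least $h\sqrt N$. Meanwhile the best rank-$k$ error is at most the norm of the rows presented before the phase. Hence (1) bounds $N$. After the last phase, the output has rank $k(T+1)$.

**The growth.** Let $N_j$ be the length of phase $j$, and let $a_j=h\sqrt{N_j}$. At the end of phase $j$, the nonzero singular values of the input are $1$, repeated $k$ times, and $a_1,\dots,a_j$. Let $A_j$ be the norm of the input at that time, so that $A_0\le k$. Let $R$ be the error matrix at that time.

For each $i\le j$ with $N_i\ge2$, let $y_i$ be the normalized indicator vector of the first $N_i-1$ rows of phase $i$. The outputs on these rows are orthogonal to $z_i$, so

$$
y_i^\top Rz_i=h\sqrt{N_i-1}\ge a_i-h.
$$

When $N_i=1$, we have $a_i-h=0$. Both $(y_i)$ and $(z_i)$ are orthonormal families. A unitarily invariant norm does not increase under compression, nor when off-diagonal entries are erased [4, Section IV.2]. Hence

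$$
\|R\|\ge\|\operatorname{diag}(a_1-h,\dots,a_j-h)\|\ge\|\operatorname{diag}(a_1,\dots,a_j)\|-jh\ge A_j-2k,
$$

where the last step uses $A_0\le k$ and $jh\le k$.

For $j\ge k$, the rows of the last $k$ phases have rank $k$. The best rank-$k$ error is thus at most $A_{j-k}$, and (1) gives $A_j\le2k+(1+\varepsilon)A_{j-k}$. Equivalently,

$$
A_j+\frac{2k}{\varepsilon}\le(1+\varepsilon)\Big(A_{j-k}+\frac{2k}{\varepsilon}\Big).
$$

Iterating over $j=k,2k,\dots,kT$ gives $A_{kT}\le k(1+2/\varepsilon)(1+\varepsilon)^T$.

Finally, $t_0=k$ and the nonzero singular values of $X_{t_0}$ equal $1$. Thus $\kappa\le\sigma_1(X_n)\le A_{kT}$. ∎

## B An interpretation of the volume test

This section is not needed for the proofs.

Suppose that $S_0$ has rank $\dim V$ and that $\mu_j>0$. Adding $u_1,\dots,u_j$ multiplies the product of the nonzero eigenvalues of the shorted matrix by exactly $\mu_1\cdots\mu_j$. The gain $g_j$ is the part of this log-volume that goes to the $k$ leading eigenvalues. It measures how much of the residual is signal that the offline optimum would have kept. The remaining part goes to the trailing eigenvalues, and the offline optimum pays for it too.

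For instance, take $k=1$ and $d=2$, with $V$ a line and $C$ invertible. Then $\lambda_1(C)\lambda_2(C)=\lambda_1(S_0)\,\mu_1$, so

$$
g_1=\log\frac{\lambda_1(C)}{\lambda_1(S_0)}=\log\frac{\mu_1}{\lambda_2(C)}.
$$

The first expression is the progress made by adding $u_1$. The second is the logarithm of the squared approximation ratio incurred by projecting onto $V$ alone. In this case progress and loss are the same number, and Proposition 3 is the form that this identity takes in higher dimension.
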